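# Symmetric storage capacity with a power-saving window

Claude

*Autonomous unpublished manuscript*

**The number of storable memories is $1.6318\ldots\,n+O(n^{1-c})$ outside an exponentially small event**

## Abstract

We study strict storage of iid unbiased binary memories in $n$ neurons with real symmetric zero-diagonal weights and free biases. The manuscript [1] bounds the capacity by $2-10^{-29}$ and sets $1.9$ as its target. We prove that the number of storable memories is $\alpha_*n+O(n^{1-c})$ with probability $1-e^{-cn}$, where $\alpha_*=1.6318\ldots$ is explicit and $c>0$ is absolute. At load $\alpha_*+\epsilon$, every network violates at least $c\epsilon^4n^2$ storage inequalities, uniformly for $n^{-c}\le\epsilon\le1/10$. The main tool is a local law for the response matrix of a nonlinear fixed-point equation, with polynomial dependence on its condition number. A delocalization theorem for dual certificates converts approximate solutions into strict storage.

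## 1 Result, model, and reading guide

Present random memories one at a time, and let $M_n$ be the largest $m$ for which the first $m$ can be stored. We prove that, for an absolute $c>0$ and all large $n$,

$$\boxed{\ \mathbb P\{|M_n-\alpha_*n|>n^{1-c}\}\le e^{-cn}.\ }$$

With $\phi,\Phi$ the standard normal density and distribution function, the constant is defined by

$$x_*\Phi(x_*)=\phi(x_*),\qquad p_*=\Phi(-x_*),\qquad \alpha_*=\frac1{2p_*}.\tag{1}$$

The root is unique, since $x\Phi(x)-\phi(x)$ is negative for $x\le0$ and increasing for $x>0$. Numerically, $x_*=0.5060\ldots$ and $\alpha_*=1.6318\ldots$.

The conclusion of [1] is a limiting storage probability of at most $10^{-3}$ at load $2-10^{-29}$. The estimate above passes the target $1.9$. It also goes beyond a sharp threshold at fixed load, because it decides storage at loads within $n^{-c}$ of the critical one.

**Proof status.** No statement of [1] is assumed. Apart from textbook facts, we use three published estimates, stated in Section 8. The exponent $c$ is effective but small, and we do not compute it.

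### 1.1 The storage problem and the theorem

Let $S=(s_i^\mu)\in\{-1,1\}^{n\times m}$ have independent uniform entries. Its rows are $s_i$, and its columns $s^\mu$ are the memories. A *network* is a pair $(J,h)$ with $J=J^\top$, $J_{ii}=0$ and $h\in\mathbb R^n$. Its margin matrix is

$$\mathcal A(J,h)=S\circ(JS+h\mathbf 1^\top),$$

where $\circ$ is the entrywise product. Strict storage means that all $nm$ margins are positive. A nonpositive margin is a *violation*.

**Theorem 1.1 (Capacity window).** *There is an absolute $c_0>0$ such that the following hold for all large $n$.*

*(a) If $m\le\alpha_*n-n^{1-c_0}$, then with probability at least $1-e^{-c_0n}$ some network with $h=0$ stores $S$ strictly.*

*(b) If $m\ge(\alpha_*+\epsilon)n$ and $n^{-c_0}\le\epsilon\le1/10$, then with probability at least $1-e^{-c_0n}$ every network has at least $c_0\epsilon^4n^2$ violations.*

The boxed estimate follows with $c=c_0/2$. In particular, the supremum $\alpha_-$ of loads stored with probability tending to one equals $\alpha_*$. Disjoint groups of memories are independent, so $\mathbb P\{M_n\ge2jn\}\le e^{-cjn}$ and

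$$\mathbb EM_n=\alpha_*n+O(n^{1-c}).$$

The exponential order of the failure probability in (a) is optimal. With probability $n2^{-n}$ the first two memories differ in exactly one bit, and then they cannot both be stored.

### 1.2 Dual certificates

Write $\mathcal S(F)=FS^\top+SF^\top$. By Gordan's alternative, storage with $h=0$ fails exactly when some nonzero $\lambda\ge0$ is orthogonal to every $\mathcal A(J,0)$. For $F=S\circ\lambda$ this reads

$$F\ne0,\qquad S\circ F\ge0,\qquad \mathcal S(F)\text{ is diagonal}.\tag{2}$$

### 1.3 How the proof obtains a power saving

We look for a matrix with the signs of $S$ in the space of fields $\{JS\}$ below $\alpha_*$, and in its orthogonal complement above $\alpha_*$. One penalized fixed-point equation treats both cases. Its condition number grows as the load approaches $\alpha_*$, so a power saving requires every estimate to depend polynomially on that number.

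Sections 2 and 3 give such estimates. They show that each coordinate of the solution is a function of its own label and one nearly Gaussian variable. Sections 4 and 5 derive scalar relations from this, and a comparison in them changes sign at $\alpha_*$. Sections 6 and 7 turn the resulting approximate solutions into exact statements. Part II proves the facts about $S$ used in that last step.

**Notation.** By monotonicity in $m$ we may assume $3n/2\le m\le7n/4$. Put $N=nm$. A *site* is a pair $a=(i,\mu)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. Scalar functions act entrywise unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change.

For a standard Gaussian $g$ we use Lipschitz concentration, Pisier's inequality [17], and the covariance identity:

$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}\qquad(p\ge2),\tag{3}$$

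$$\operatorname{Cov}(f_1,f_2)=\int_0^1\mathbb E\langle\nabla f_1(g_s),\nabla f_2(g)\rangle\,ds.\tag{4}$$

Here $g_s=sg+\sqrt{1-s^2}\,g'$, with $g'$ an independent copy of $g$.

# Part I. The new estimates and the capacity window

## 2 A local law for the response matrix

Let $2\le K\le n^c$, with $c$ sufficiently small. A smooth map $H(X,B)$ from pairs of $n\times m$ matrices to $n\times m$ matrices is *$K$-regular* if it is odd, commutes with permutations of rows and of columns, and satisfies everywhere

$$\|DH\|_{\rm op}\le K,\qquad\|D^2H\|_{\rm op}\le Kn^{-1/2}.$$

Fix the following data:

- a $K$-regular map $H_0$ with $\|D_BH_0\|_{\rm op}\le1$;
- smooth odd functions $\chi:\mathbb R\to[-1,1]$ and $\rho:[-1,1]\times\mathbb R\to\mathbb R$, with first and second derivatives bounded by $K$ and with $|\partial_2\rho|\le1-1/K$.

For an $n\times m$ standard Gaussian matrix $g$, define $X$ and $B$ by

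$$X=\chi(g),\qquad B=\rho\bigl(X,H_0(X,B)\bigr).\tag{5}$$

The equation is a contraction in $B$. Its unique solution is smooth, odd and permutation-equivariant in $g$. Evaluate at this solution the $N\times N$ matrices

$$\mathsf H=D_BH_0,\qquad\mathsf D=\operatorname{diag}(\partial_2\rho),\qquad\mathcal R=(I-\mathsf{DH})^{-1}.$$

Then $\|\mathcal R\|_{\rm op}\le K$. Also $r_a:=\mathcal R_{aa}\ge1/2$, because $\|\mathcal Re_a-e_a\|\le\|\mathcal Re_a\|$.

A dot denotes differentiation in $g$ along a unit direction. From (5),

$$\dot B=\mathcal R\bigl(\partial_1\rho\circ\dot X+\mathsf D\,(D_XH_0)\dot X\bigr).\tag{6}$$

Consequently

$$\|\dot B\|\le K^C,\qquad\sum_b\dot{\mathsf D}_b^2\le K^C,\qquad\|\dot{\mathsf H}\|_{\rm op}\le K^Cn^{-1/2}.\tag{7}$$

The permutations fixing a site $a$ move every other site through an orbit of size at least $n-1$. Hence an equivariant family of vectors with $\|v^a\|\le K^C$ satisfies

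$$\mathbb E|v^a_b|\le K^Cn^{-1/2}\qquad(b\ne a).\tag{8}$$

Put $p=\log n$, and write $A\prec t$ if $\|A\|_{L^p}\le(Kp)^Ct$. Taking a maximum over $N^2$ variables costs only a constant in $L^p$.

**Lemma 2.1 (Local law).** $\ \max_{a\ne b}|(\mathsf H\mathcal R)_{ab}|\prec n^{-1/2}$.

*Proof.* Keep $X,B,\mathsf H$ as they are and replace $\mathsf D$ by $t\mathsf D$, $0\le t\le1$. The bounds on $\mathcal R$, as well as (7) and (8), hold uniformly in $t$. We suppress $t$.

Let $\mathcal M=\mathsf H\mathcal R$ and $r=\operatorname{diag}(r_a)$, so that $r_a=1+\mathsf D_a\mathcal M_{aa}$. Define $\mathcal G_{aa}=0$ and $\mathcal G_{ab}=\mathcal M_{ab}/(r_ar_b)$ for $a\neq b$. Then $\|\mathcal G\|_{\rm op}\le8K$. Set

$$\Lambda=\max_{a,b}|\mathcal G_{ab}|,\qquad\Theta_{ab}=\Bigl(\sum_{b'}\mathcal G_{ab'}^2\mathcal G_{b'b}^2\Bigr)^{1/2},\qquad\Theta=\max_{a\ne b}\Theta_{ab}.$$

We have $\dot{\mathcal M}=\mathcal M\dot{\mathsf D}\mathcal M+(I+\mathcal M\mathsf D)\dot{\mathsf H}\mathcal R$. Put

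$$\mathcal Y=\mathcal Gr^2\dot{\mathsf D}\mathcal G+r^{-1}(I+\mathcal M\mathsf D)\dot{\mathsf H}\mathcal Rr^{-1}.$$

Separating the diagonal of $\mathcal M$ gives, for $a\ne b$,

$$\dot{\mathcal M}_{ab}=(\mathcal M_{aa}\dot{\mathsf D}_a+\mathcal M_{bb}\dot{\mathsf D}_b)\mathcal M_{ab}+r_ar_b\mathcal Y_{ab},\qquad\frac{\dot r_a}{r_a}=\mathcal M_{aa}\dot{\mathsf D}_a+\mathsf D_ar_a\mathcal Y_{aa}.$$

The terms $\mathcal M_{aa}\dot{\mathsf D}_a$ are not small, but they cancel in the derivative of $\mathcal G$:

$$\dot{\mathcal G}_{ab}=\mathcal Y_{ab}-(\mathsf D_ar_a\mathcal Y_{aa}+\mathsf D_br_b\mathcal Y_{bb})\mathcal G_{ab}.$$

By (7), $|\mathcal Y_{ab}|\le K^C(\Theta_{ab}+n^{-1/2})$. Every row and column of $\mathcal Y$, and hence of $\dot{\mathcal G}$, has norm at most $K^C(\Lambda+n^{-1/2})$. Therefore, almost everywhere,

$$\|\nabla\mathcal G_{ab}\|\le K^C(\Theta+\Lambda^2+n^{-1/2}),\qquad\|\nabla\Theta_{ab}\|\le K^C(\Lambda^2+n^{-1/2}).\tag{9}$$

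Since $\sum_b\Theta_{ab}^2\le K^C$, the bound (8) applies to both $\mathcal G_{ab}$ and $\Theta_{ab}$. Applying (3) first to $\Theta_{ab}$ and then to $\mathcal G_{ab}$ gives

$$\|\Lambda\|_{L^p}+\|\Theta\|_{L^p}\le(Kp)^C\bigl(n^{-1/2}+\|\Lambda^2\|_{L^p}\bigr).\tag{10}$$

To close this inequality, consider

$$\Psi=\min\{\Lambda+n^{1/8}\Theta,\ n^{-1/4}\}.$$

Where the first term is smaller, $\Theta\le n^{-3/8}$ and $\Lambda^2\le n^{-1/2}$. By (9), $\Psi$ is therefore globally $K^Cn^{-3/8}$-Lipschitz.

Suppose $\mathbb E\Psi\le\frac12n^{-1/4}$. Gaussian concentration gives $\mathbb P\{\Lambda>n^{-1/4}\}\le\exp(-n^{1/5})$, so $\|\Lambda^2\|_{L^p}\le2n^{-1/2}$. Then (10) yields $\Lambda+\Theta\prec n^{-1/2}$, and in particular $\mathbb E\Psi\le\frac14n^{-1/4}$.

At $t=0$, $\mathcal G$ is the off-diagonal part of $\mathsf H$. There (3), (7) and (8) give $\|\Lambda\|_{L^{2p}}\le(Kp)^Cn^{-1/2}$, and (10) gives $\mathbb E\Psi\le\frac14n^{-1/4}$. The function $t\mapsto n^{1/4}\mathbb E\Psi$ is continuous and omits $(\frac14,\frac12]$. It is thus at most $\frac14$ at $t=1$, which proves the lemma. □

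## 3 Gaussian cavity fields

**Theorem 3.1 (Cavity decomposition).** *Fix a site $a$ and put $\Delta=K^Cn^{-1/3}$. Each $K$-regular $H$ has deterministic coefficients $\omega_H,\nu_H$, of size at most $K^C$, such that the variables*

$$\zeta_H=H_a(X,B)-\omega_HB_a-\nu_HX_a$$

*have the following properties.*

*(i) The ratio $(D_BH\,\mathcal R)_{aa}/r_a$ has mean $\omega_H$ and standard deviation at most $\Delta$. For $H=H_0$ it lies in $[-1,1]$. If $H$ does not depend on $B$, then $\omega_H=0$ and $\nu_H=\mathbb E\,\partial H_a/\partial X_a$.*

*(ii) If $H'$ is also $K$-regular and $\psi$ is a $C^1$ function, evaluated at $(X_a,\zeta_{H'})$, then*

$$\bigl|\mathbb E[\zeta_H\psi]-\mathbb E[\zeta_H\zeta_{H'}]\,\mathbb E[\partial_2\psi]\bigr|\le\Delta\|\nabla\psi\|_{L^2}.$$

*In particular $|\mathbb E\zeta_HX_a|\le\Delta$.*

*(iii) $\|\zeta_H\|_{L^4}^2\le3\|\zeta_H\|_{L^2}^2+\Delta$.*

*Proof.* Call a scalar or vector function of $g$ *slow* if its differential has operator norm $\prec n^{-1/2}$. By (3), a slow scalar differs from its mean by $\prec n^{-1/2}$. Regularity and (7) make $\nabla_BH_a$ and $\nabla_XH_a$ slow.

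Put $k_b=\mathcal Re_b/r_b$, and let $\mathsf D^{(b)}$ be $\mathsf D$ with entry $b$ set to zero. Then $(I-\mathsf D^{(b)}\mathsf H)k_b=e_b$, so

$$\dot k_b=(I-\mathsf D^{(b)}\mathsf H)^{-1}\bigl(\dot{\mathsf D}^{(b)}\mathsf Hk_b+\mathsf D^{(b)}\dot{\mathsf H}k_b\bigr).$$

Only off-diagonal entries of $\mathsf H\mathcal R$ occur in $\dot{\mathsf D}^{(b)}\mathsf Hk_b$. By Lemma 2.1 and (7), $k_b$ is slow.

The ratio in (i) equals $\langle\nabla_BH_a,k_a\rangle$, so it is slow. Define $\omega_H$ to be its mean. For $H=H_0$ the ratio is $(\mathsf Hk_a)_a$, which lies in $[-1,1]$ because

$$\|\mathsf Hk_a\|^2\le\|k_a\|^2\le1+\sum_{b\ne a}(\mathsf Hk_a)_b^2.$$

Let $v=\mathcal R^\top(\nabla_BH_a-\omega_He_a)$. Each scalar $v_b/r_b=\langle\nabla_BH_a-\omega_He_a,k_b\rangle$ is slow. Its mean is zero for $b=a$ and is bounded by (8) otherwise. Hence $\|v\|_\infty\prec n^{-1/2}$. The identity

$$\dot v=\mathcal R^\top\bigl((\nabla_BH_a)^{\displaystyle\cdot}+\dot{\mathsf H}^\top\mathsf Dv+\mathsf H^\top\dot{\mathsf D}v\bigr)$$

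now shows that $v$ is slow.

By (6), the total gradient of $H_a-\omega_HB_a$ with respect to $X$ is

$$y=\nabla_XH_a+\partial_1\rho\circ v+(D_XH_0)^\top\mathsf Dv.$$

This vector is slow, since the derivatives of $\partial_1\rho$ and $\mathsf D$ have Euclidean norm at most $K^C$ and multiply $v$ entrywise. Put $\nu_H=\mathbb Ey_a$, which completes (i). Using (8) again gives $\|y-\nu_He_a\|_\infty\prec n^{-1/2}$. Therefore

$$\nabla\zeta_H=\chi'(g)\circ(y-\nu_He_a)$$

is slow, has norm at most $K^C$, and has all coordinates $\prec n^{-1/2}$.

Oddness gives $\mathbb E\zeta_H=0$. By (4),

$$\mathbb E[\zeta_H\psi]=\mathbb E[\Gamma\,\partial_2\psi]+\int_0^1\mathbb E\bigl[\partial_a\zeta_H(g_s)\,\chi'(g_a)\,\partial_1\psi\bigr]ds,$$

where $\Gamma=\int_0^1\langle\nabla\zeta_H(g_s),\nabla\zeta_{H'}(g)\rangle\,ds$. The mean of $\Gamma$ is $\mathbb E\zeta_H\zeta_{H'}$. Both gradients are slow, so (3) in the variables $(g,g')$ bounds its standard deviation by $(Kp)^Cn^{-1/2}$. The integral term is controlled by the coordinate bound on $\nabla\zeta_H$. This proves (ii).

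For $H'=H$ and $\psi=\zeta_H^3$, the same identity gives $\mathbb E\zeta_H^4\le3\|\Gamma\|_{L^2}\|\zeta_H\|_{L^4}^2$, which proves (iii). □

## 4 A clipped model of the storage problem

### 4.1 Parameters

Set

$$\epsilon=|m/n-\alpha_*|,\qquad n^{-c_1}\le\gamma\le\epsilon,\qquad L=\gamma^{-C_1}.$$

Write $A\approx A'$ if $\|A-A'\|_{L^2}\le C\gamma^{-C}L^{-c}$, with constants independent of $C_1$. Only finitely many such relations occur.

We fix $C_1$ so large that all these errors are at most a sufficiently small multiple of $\gamma^2$. We then fix $c_1$ so small that Theorem 3.1 applies with $K=L^C$, and every error $L^Cn^{-1/3}$ is at most $L^{-2}$.

All variables below are bounded by a power of $n$, so events of probability $e^{-cn}$ do not affect a relation $\approx$. For equivariant matrices we freely use $\mathbb EA_aA'_a=N^{-1}\mathbb E\langle A,A'\rangle$.

Realize the memories as $S=\operatorname{sign}(g)$, and put $X=\tanh(L^4g)$. Then $\|X_a-S_a\|_{L^2}\le CL^{-2}$. Let $\mathcal E$ be the event that all singular values of $X/\sqrt m$ lie in $(1/10,10)$. Input (A) of Section 8 and a net bound give $\mathbb P(\mathcal E^c)\le e^{-cn}$.

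### 4.2 Spectral clipping and the projector

Fix a smooth, odd, compactly supported $\vartheta$ with $|\vartheta'|\le1$, with $\vartheta(s)=s$ on $[0,1]$, and with $0\le\vartheta(s)\le s$ for $s\ge0$. Let $\mathcal C_\ell B$ be obtained from $B$ by replacing each singular value $s$ with $\ell\sqrt m\,\vartheta(s/(\ell\sqrt m))$.

This is a block of a function of the symmetric matrix $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. In an eigenbasis, the derivative of a matrix function multiplies entries by divided differences. Consequently

$$\|D\mathcal C_\ell\|_{\rm op}\le1,\qquad\operatorname{rank}\bigl(I-D\mathcal C_\ell(B)\bigr)\le(n+m)\,n_\ell,\tag{11}$$

where $n_\ell\le\|B\|^2/(\ell^2m)$ counts the singular values above $\ell\sqrt m$.

Put $Y=\mathcal C_{10}X/\sqrt m$ and $\Sigma=YY^\top+\varsigma(YY^\top)$. Here $\varsigma\ge0$ is a smooth compactly supported function acting on eigenvalues, positive at $0$ and zero on $[1/100,\infty)$. Thus $cI\preceq\Sigma\preceq CI$ always. On $\mathcal E$ we have $Y=X/\sqrt m$ and $\Sigma=YY^\top$.

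Let $\mathsf J(B)$ minimize $\frac12\operatorname{tr}(J\Sigma J)-\langle JY,B\rangle$ over symmetric $J$ of trace zero. Explicitly,

$$\mathsf J(B)=J_0-\frac{\operatorname{tr}J_0}{\operatorname{tr}\Sigma^{-1}}\Sigma^{-1},\qquad J_0=\int_0^\infty e^{-t\Sigma}(BY^\top+YB^\top)e^{-t\Sigma}\,dt.\tag{12}$$

In particular $\|\mathsf J(B)\|_{\rm op}\le C\|B\|_{\rm op}$. The linear map $\Pi B=\mathsf J(B)Y$ is self-adjoint, and $0\preceq\Pi\preceq I$ because $\Sigma\succeq YY^\top$. On $\mathcal E$ it is the orthogonal projector onto

$$\mathcal W=\{JX:\ J=J^\top,\ \operatorname{tr}J=0\},\qquad\dim\mathcal W=\tfrac12n(n+1)-1.$$

**Lemma 4.1 (Regularity).** *For $1\le\ell\le L^C$, the maps $\mathcal C_\ell B$, $\Pi\mathcal C_\ell B$, $\sqrt m\,Y$, $\sqrt m\,\Pi Y$ and $\sqrt m\,\Sigma^{-1}Y$ are $L^C$-regular in $(X,B)$. The map $\mathsf J(\mathcal C_\ell B)$ is $L^C$-Lipschitz.*

*Proof.* Oddness and equivariance follow from the definitions. Call a matrix function of $(X,B)/\sqrt m$ *tame* if its operator norm is at most $L^C$ and its first two derivatives, measured in Frobenius norms, are at most $L^C$.

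Duhamel's formula bounds the $j$th derivative of $A\mapsto e^{itA}$ on symmetric matrices by $|t|^j$. By Fourier inversion, $Y$, $\Sigma$ and $\mathcal C_\ell B/\sqrt m$ are tame. Since $\|AA'\|\le\|A\|_{\rm op}\|A'\|$, tameness is preserved by products and by taking a bounded inverse. It is also preserved by $A\mapsto(n^{-1}\operatorname{tr}A)I$.

Finally, $e^{-t\Sigma}$ and its first two derivatives are bounded in the same norms by $L^C(1+t)^2e^{-ct}$. Thus (12) sends tame matrices to tame matrices. Multiplying a tame function by $\sqrt m$ and returning to the variables $(X,B)$ gives the required bounds. □

We treat the two sides of the threshold together by setting

$$(P,\delta,\theta)=\begin{cases}\bigl(\Pi,\ \frac n{2m},\ \frac nm\bigr)&\text{if }m<\alpha_*n,\\[2pt]\bigl(I-\Pi,\ 1-\frac n{2m},\ 1-\frac nm\bigr)&\text{if }m>\alpha_*n.\end{cases}$$

On $\mathcal E$ we have $N^{-1}\operatorname{tr}P=\delta+O(1/n)$.

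**Lemma 4.2 (Projection of the memories).** $\ \mathbb E[(PX)_aX_a]\approx\theta$.

*Proof.* Put $\bar t=n^{-1}\operatorname{tr}\Sigma^{-1}\in[c,C]$. On $\mathcal E$, the space $\mathcal W$ is the orthogonal complement of $\Sigma^{-1}X$ inside $\{JX:J=J^\top\}$. The latter space contains $X$, so $\|X-\Pi X\|^2=N/\bar t$.

The map $H=\sqrt m\,\Sigma^{-1}Y$ equals $m(XX^\top)^{-1}X$ on $\mathcal E$. Direct differentiation there gives

$$\langle H,X\rangle=N,\qquad\sum_a\frac{\partial H_a}{\partial X_a}=(m-n-1)\operatorname{tr}\Sigma^{-1}.$$

Theorem 3.1(i) and (ii) yield $1\approx\nu_H\approx(1-n/m)\,\mathbb E\bar t$. Since $\bar t$ is $L^C/n$-Lipschitz in $g$, we get $\mathbb E\bar t^{-1}\approx1-n/m$. This proves both cases. □

### 4.3 The fixed-point equation

Choose a smooth nonincreasing $q$ with $|q'|\le2$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$f(x,z)=\tfrac{1+x}2\,q(z)-\tfrac{1-x}2\,q(-z)-\gamma z.$$

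For $x=\pm1$ this equals $xq(xz)-\gamma z$, a force pushing $xz$ above $1$ together with a weak ridge term. We have $|\partial_xf|\le1$ and $\mathsf d:=-\partial_zf\in[\gamma,3]$.

Define $\rho$ by $\rho(x,z-f(x,z))=z+f(x,z)$. It is odd, its first two derivatives are bounded, and

$$|\partial_2\rho|=\Bigl|\frac{1-\mathsf d}{1+\mathsf d}\Bigr|\le1-\gamma.$$

Solve (5) with $H_0=(2P-I)\mathcal C_LB$, and put

$$Z=\tfrac12(B+H_0),\qquad V=\tfrac12(B-H_0),\qquad\Xi=B-\mathcal C_LB.$$

Then

$$V=f(X,Z),\qquad Z=P\mathcal C_LB+\tfrac12\Xi,\qquad V=(I-P)\mathcal C_LB+\tfrac12\Xi.\tag{13}$$

Since $|\rho(x,0)|\le2$ and $\|H_0\|\le\|B\|$, we have deterministically

$$\|B\|\le2\sqrt N/\gamma,\qquad\|\mathcal R\|_{\rm op}\le1/\gamma,\qquad n_L\le4n/(\gamma L)^2.\tag{14}$$

## 5 The scalar relations and the critical load

**Proposition 5.1.** *At every site,*

$$\|\Xi_a\|_{L^2}\le\gamma,\qquad\|q(S_aZ_a)\|_{L^2}\le C\gamma/\epsilon^2,\qquad\|Z_a\|_{L^4}\le C/\epsilon.$$

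The proof occupies this section.

### 5.1 A trace identity

Multiply the identity

$$(I-\mathsf{DH})(I+\mathsf H)=(I-\mathsf D)(I+\mathsf H)+\mathsf D(I-\mathsf H^2)$$

by $\mathcal R$ and take normalized traces. On $\mathcal E$, (11) and (14) show that $\mathsf H$ differs from the reflection $2P-I$ by a bounded operator of rank at most $CN/(\gamma L)^2$. The last term is therefore negligible, and $N^{-1}\operatorname{tr}(I+\mathsf H)\approx2\delta$.

With $\omega_a=(\mathsf H\mathcal R)_{aa}/r_a$ we have $r_a=(1-\mathsf D_a\omega_a)^{-1}$. Hence

$$\mathbb E\,\frac{(1-\mathsf D_a)(1+\omega_a)}{1-\mathsf D_a\omega_a}\approx2\delta.$$

Theorem 3.1(i) lets us replace $\omega_a$ by $\omega:=\omega_{H_0}\in[-1,1]$. Since $2/7\le\delta\le5/7$, the values $\omega=\pm1$ are excluded. Put $\tau=(1+\omega)/(1-\omega)$. Substituting $\mathsf D_a=(1-\mathsf d)/(1+\mathsf d)$ gives

$$\mathbb E\,\frac1{1+\tau\mathsf d}\approx1-\delta,\qquad\text{and hence}\qquad c\le\tau\le C/\gamma.\tag{15}$$

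Let $\zeta=\zeta_{H_0}/(1-\omega)$, $\nu=\nu_{H_0}/(1-\omega)$ and $\sigma=\|\zeta\|_{L^2}$. The definition of $\zeta_{H_0}$ becomes

$$Z_a-\tau f(X_a,Z_a)=\nu X_a+\zeta.\tag{16}$$

Since $\mathbb E\zeta X_a\approx0$, (14) gives $|\nu|+\sigma\le C\gamma^{-2}$. Equation (16) determines $Z_a$ as a smooth function of $(X_a,\zeta)$, with $\partial_\zeta Z_a=(1+\tau\mathsf d)^{-1}$.

Define $U=\delta Z+(1-\delta)\tau V$. Then $U_a=Z_a-(1-\delta)(\nu X_a+\zeta)$, so $\mathbb E\,\partial_\zeta U_a\approx0$ by (15). Theorem 3.1(ii) gives

$$\mathbb E\zeta Z_a\approx(1-\delta)\sigma^2,\qquad\mathbb E\zeta_HU_a\approx0\tag{17}$$

for every $L^C$-regular $H$ with $\|\zeta_H\|_{L^2}\le C\gamma^{-C}$.

### 5.2 The clipping has negligible effect

The matrix $B$ is centered and $L^C$-Lipschitz in $g$. Gaussian concentration on two sphere nets gives $L'=L^C$ such that $\|B\|_{\rm op}<L'\sqrt m$ outside an event of probability $e^{-n}$.

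Put $P_+=P$ and $P_-=I-P$. The maps $H_\pm=P_\pm(\mathcal C_{L'}B-\mathcal C_LB)$ are $L^C$-regular. Outside that event, $H_\pm=P_\pm\Xi$ and $D_BH_\pm=P_\pm(I-D\mathcal C_L)$.

By (11) and (14), $N^{-1}\mathbb E\operatorname{tr}(D_BH_\pm\mathcal R)\approx0$. Since $r_a\ge1/2$, Theorem 3.1(i) gives $\omega_{H_\pm}\approx0$. The matrix $\Xi$ has rank at most $n_L$, so on $\mathcal E$

$$|\langle P_\pm\Xi,X\rangle|\le\sqrt{n_L}\,\|B\|\,\|P_\pm X\|_{\rm op}\le\frac{CN}{\gamma^2L}.$$

Together with $\mathbb E\zeta_{H_\pm}X_a\approx0$, this gives $\nu_{H_\pm}\approx0$. Thus (17) says that $N^{-1}\mathbb E\langle P_\pm\Xi,U\rangle\approx0$.

Write $b_+=\delta$ and $b_-=(1-\delta)\tau$. On $\mathcal E$, (13) gives

$$\sum_\pm\frac{\langle P_\pm\Xi,U\rangle}{b_\pm}=\langle\Xi,\mathcal C_LB\rangle+\sum_\pm\frac{b_++b_-}{2b_\pm}\|P_\pm\Xi\|^2\ge\tfrac12\|\Xi\|^2.$$

Here $\langle\Xi,\mathcal C_LB\rangle\ge0$ because $0\le\vartheta(s)\le s$. Hence $\Xi_a\approx0$, which proves the first assertion of the proposition. By (13), it follows that

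$$\mathbb EZ_aV_a\approx0,\qquad(PU)_a\approx\delta Z_a.\tag{18}$$

### 5.3 The shift and the variance

Put $u=S_aZ_a$ and $u^*=\tau S_aV_a$, so that

$$u^*\approx\tau\bigl(q(u)-\gamma u\bigr).\tag{19}$$

For $H=\sqrt m\,PY$, Lemma 4.2 and Theorem 3.1 give $\zeta_H\approx(PX)_a-\theta X_a$. By (17) and (18),

$$\delta\,\mathbb Eu\approx\theta\,\mathbb EX_aU_a\approx\theta\bigl(\mathbb Eu-(1-\delta)\nu\bigr).$$

Therefore $\nu\approx\beta\,\mathbb Eu$, where

$$\beta=\frac{\theta-\delta}{\theta(1-\delta)}=\begin{cases}(2-n/m)^{-1}&\text{if }m<\alpha_*n,\\-(1-n/m)^{-1}&\text{if }m>\alpha_*n.\end{cases}$$

Since $-3\le\beta\le3/4$, the form

$$Q(v,v')=\mathbb Evv'-\beta\,\mathbb Ev\,\mathbb Ev'$$

is an inner product uniformly equivalent to that of $L^2$. Multiplying (16) by $S_a$ gives

$$u^*\approx u-\beta\,\mathbb Eu-S_a\zeta.\tag{20}$$

Pairing this with $u$ and using (17) and (18), we obtain

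$$Q(u,u)\approx(1-\delta)\sigma^2.\tag{21}$$

Up to negligible errors, the $L^2$ norms of $u$ and $u^*$ are thus at most $C\sigma$. On the other hand, $|u|+|q(u)-\gamma u|\ge1$ pointwise, and $\tau\ge c$. With (19), this gives

$$\sigma\ge c,\qquad c\sigma\le\|u\|_{L^2}\le C\sigma,\qquad\|u^*\|_{L^2}+|\nu|\le C\sigma.\tag{22}$$

### 5.4 The comparison that changes sign at $\alpha_*$

Let $\xi=S_a\zeta/\sigma$, and let $G$ be standard normal. For $\varphi(t)=(t\pm x_*)_+^j$ with $j=1,2$, we claim that $\mathbb E\varphi(\xi)\approx\mathbb E\varphi(G)$.

Stein's equation $\psi_0'(t)-t\psi_0(t)=\varphi(t)-\mathbb E\varphi(G)$ has the solution

$$\psi_0(t)=-\int_0^1\mathbb E\varphi'\bigl(st+\sqrt{1-s^2}\,G\bigr)\,ds,$$

which is $C^1$ with bounded derivative. Apply Theorem 3.1(ii), with $H=H'=H_0$, to

$$\tfrac{1+X_a}2\,\psi_0(\zeta/\sigma)-\tfrac{1-X_a}2\,\psi_0(-\zeta/\sigma).$$

Part (iii) allows us to replace $X_a$ by $S_a$. The result is $\mathbb E\xi\psi_0(\xi)\approx\mathbb E\psi_0'(\xi)$, which proves the claim.

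Take $v=(\xi+x_*)_+$ if $m<\alpha_*n$, and $v=(\xi-x_*)_+$ otherwise. The claim, the identity $\xi v=v^2\mp x_*v$, and (1) give these values up to $\approx$:

| | $\mathbb E\xi v$ | $\mathbb Ev$ | $\mathbb Ev^2$ |
|---|---|---|---|
| $m<\alpha_*n$ | $1-p_*$ | $2x_*(1-p_*)$ | $(1-p_*)(1+2x_*^2)$ |
| $m>\alpha_*n$ | $p_*$ | $x_*(1-2p_*)$ | $p_*-x_*^2(1-2p_*)$ |

Put $\delta_0=n/(2m)$, so that $|\delta_0-p_*|\ge c\epsilon$. In the first case $\delta_0>p_*$, and

$$(\mathbb E\xi v)^2-(1-\delta)Q(v,v)\approx(1-p_*)(1+2x_*^2)(\delta_0-p_*).$$

In the second case $\delta_0<p_*$, and the same difference is approximately

$$p_*^2-\delta_0\Bigl[p_*-x_*^2(1-2p_*)+\frac{x_*^2(1-2p_*)^2}{1-2\delta_0}\Bigr]\ge p_*(p_*-\delta_0).$$

In both cases the difference is at least $c\epsilon$. Pair (20) with $v$, and use (21) and Cauchy–Schwarz for $Q$:

$$\mathbb Eu^*v\approx Q(u,v)-\sigma\,\mathbb E\xi v\le-c\epsilon\sigma.$$

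Since $q(u)v\ge0$, (19) and (22) give $\mathbb Eu^*v\ge-C\tau\gamma\sigma$. Hence $\tau\ge c\epsilon/\gamma$. Using (19) and (22) once more,

$$\|q(u)\|_{L^2}\le C\gamma\sigma/\epsilon.$$

By (18), $\gamma\,\mathbb Eu^2\approx\mathbb Euq(u)\le2\,\mathbb Eq(u)$. Thus $\sigma\le C/\epsilon$, which proves the second assertion.

Finally, $zf(x,z)\le0$ for $|z|\ge2$, so (16) gives $|Z_a|\le2+|\nu|+|\zeta|$. Theorem 3.1(iii) now gives $\|Z_a\|_{L^4}\le C\sigma\le C/\epsilon$. This completes the proof of Proposition 5.1. □

## 6 Approximate certificates with exponential probability

**Proposition 6.1.** *Let $\epsilon=|m/n-\alpha_*|\ge n^{-c}$ and $n^{-c}\le\eta\le1$, and put $R=1/(\eta\epsilon^2)$. The following hold with probability at least $1-e^{-cn}$.*

*(a) If $m<\alpha_*n$, some network satisfies $\|(1-\mathcal A(J,0))_+\|\le C\eta n$.*

*(b) If $m>\alpha_*n$, there is $\lambda\in[1,R]^{n\times m}$ such that every network satisfies*

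$$|\langle\lambda,\mathcal A(J,h)\rangle|\le C\eta\,n^{3/2}(\|J\|+\|h\|).$$

*Proof.* Take $\gamma=\eta^2\epsilon^4$. Let $\lambda$ be $S\circ Z$ truncated entrywise to $[1,R]$. Since $q=1$ on $(-\infty,1]$ and $q(S_aZ_a)\le|V_a+\gamma Z_a|+|X_a-S_a|$,

$$|S_aZ_a-\lambda_a|\le(1+R)\bigl(|V_a+\gamma Z_a|+|X_a-S_a|\bigr)+(|Z_a|-R)_+.$$

By Proposition 5.1, the following bounds hold in expectation:

$$\|V+\gamma Z\|\le\frac{C\gamma n}{\epsilon^2},\quad\|(|Z|-R)_+\|\le\frac{Cn}{\epsilon^2R},\quad\|\Xi\|\le C\gamma n,\quad\|X-S\|\le\frac{Cn}{L^2}.$$

Each left side is $L^C$-Lipschitz in $g$; for the last one, note that $|X_a-S_a|=1-|X_a|$. A deviation of size $L^C\sqrt n$ is negligible here. So all four bounds hold, with larger constants, with probability $1-e^{-cn}$. Intersect this event with $\mathcal E$ and with $\{\|S\|_{\rm op}\le C\sqrt n\}$. The matrix $\widehat Z=P\mathcal C_LB$ then satisfies

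$$\|\widehat Z-S\circ\lambda\|\le C\eta n,\qquad\|\widehat Z\|_{\rm op}\le CL\sqrt n.\tag{23}$$

In case (a), $\widehat Z=J'X$, where $J'=\mathsf J(\mathcal C_LB)/\sqrt m$ and $\|J'\|_{\rm op}\le CL$. Hence $\|J'(S-X)\|\le Cn/L$.

It remains to remove the diagonal. The trace of $J'$ is zero, so $\mathbb EJ'_{ii}=0$ by symmetry. Since $J'$ is $L^Cn^{-1/2}$-Lipschitz, (3) gives $\mathbb E\sum_i(J'_{ii})^2\le L^C$. Thus $\|\operatorname{diag}(J')S\|=\sqrt m\,\|\operatorname{diag}J'\|$ is $L^C$-Lipschitz with mean at most $L^C\sqrt n$. It is at most $\eta n$ with probability $1-e^{-n}$. Take $J=J'-\operatorname{diag}J'$ and use (23).

In case (b), $\widehat Z\perp\mathcal W$, so $\langle\widehat Z,JX\rangle=0$ for every network. Therefore

$$|\langle\widehat Z,JS+h\mathbf 1^\top\rangle|\le\|\widehat Z\|_{\rm op}\bigl(\|S-X\|\,\|J\|+\sqrt m\,\|h\|\bigr)\le C\eta n^{3/2}(\|J\|+\|h\|).$$

By (23), replacing $\widehat Z$ with $S\circ\lambda$ adds an error of the same size. □

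## 7 From approximate certificates to the capacity window

We use two results of Part II. Lemma 10.1 states that every solution of (2) obeys $\|F\|_1\ge n\|F\|/\log^6n$. Lemma 8.1 supplies properties (G1)–(G6), with an absolute sparsity constant $\kappa'$. Both hold with probability $1-e^{-cn}$.

*Proof of Theorem 1.1(a).* It suffices to take $m=\lfloor\alpha_*n-n^{1-c_0}\rfloor$. Let $J$ be given by Proposition 6.1(a) with $\eta=\log^{-7}n$. If storage with $h=0$ failed, a solution $F$ of (2) would satisfy

$$0=\langle S\circ F,\mathcal A(J,0)\rangle\ge\|F\|_1-C\eta n\|F\|>0.$$

This is a contradiction. □

*Proof of Theorem 1.1(b).* It suffices to take $m=\lceil(\alpha_*+\epsilon)n\rceil$. Let $\lambda$ be given by Proposition 6.1(b), with $\eta$ a small absolute constant. Suppose a network has at most $\eta^4\epsilon^4n^2$ violations.

Call a neuron *bad* if it has more than $\kappa'n$ violations, and *good* otherwise. At most $C\eta^4\epsilon^4n$ neurons are bad. Set to zero their biases and all weights joining two bad neurons. This leaves the margins of good neurons unchanged.

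Let $t_i=\|(J_{i\cdot},h_i)\|$ for good $i$, and $t_i=0$ for bad $i$. Good neurons have some positive margins, so $t\ne0$. By symmetry, $\|J\|^2+\|h\|^2\le2\|t\|^2$.

Let $\Omega$ be the set of sites with positive margin at good neurons. Then $|\Omega^c|\le C\eta^4\epsilon^4n^2$. Writing $\mathcal A=\mathcal A(J,h)$ and using (G1),

$$\sum_{a\in\Omega}\mathcal A_a\le\sum_{a\in\Omega}\lambda_a\mathcal A_a\le|\langle\lambda,\mathcal A\rangle|+R\,|\Omega^c|^{1/2}\|\mathcal A\|\le C\eta n^{3/2}\|t\|.\tag{24}$$

By (G5), the left side is at least $cn\|t\|_1$.

We next show that $t$ is spread out. Let $I$ consist of the bad neurons and the $\lfloor\kappa'n/2\rfloor$ good neurons with largest $t_i$. For good $i$, split $(J_{i\cdot},h_i)=y+y'$, where $y$ carries the coordinates in $I$ and the bias.

Let $\bar S$ be $S$ with the row $\mathbf 1^\top$ appended. At sites of positive margin, $(s_i\circ\bar S^\top y)_-\le|\bar S^\top y'|$. Hence (G4) and (G1) give $\|y\|\le C\|y'\|$, that is,

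$$t_i^2\le C\sum_{j\notin I}J_{ij}^2.$$

Sum over good $i$ and use $J=J^\top$:

$$\|t\|^2\le C\sum_{j\notin I}t_j^2\le C\|t\|_1^2/n.$$

The left side of (24) is therefore at least $cn^{3/2}\|t\|$. This is impossible when $\eta$ is small enough. □

# Part II. Probability inputs and the geometry of dual certificates

## 8 Published inputs and sign-matrix estimates

We use three published results in the following forms.

**(A) Restricted singular values** [7, Theorem 9.1(1)–(2)]. Let $A$ be $r\times d$, with $r,d\in[n/2,2n]$. Suppose its entries are independent, symmetric, of variance one and bounded by $2$. Let $T$ be a closed subset of the unit sphere, and put $w(T)=\mathbb E\sup_{x\in T}\langle G,x\rangle$ for a standard Gaussian vector $G$. For fixed $t>0$ and large $n$,

$$\mathbb P\Bigl\{\min_{x\in T}\|Ax\|<\sqrt r-w(T)-t\sqrt n\Bigr\}\le e^{-c(t)n}.$$

**(B) Suprema of chaos** [8, Theorem 1.4 and (2.1)]. Let $\mathfrak A=-\mathfrak A$ be a set of matrices of Frobenius norm one and operator norm at most $d$. Let $\mathcal N(t)$ be its covering number in operator norm, and suppose $\mathcal D=\int_0^d\sqrt{\log\mathcal N(t)}\,dt\le1$. For a uniform sign vector $s$ and $0<t\le1$,

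$$\mathbb P\Bigl\{\sup_{A\in\mathfrak A}\bigl|\|As\|^2-1\bigr|\ge C\mathcal D+t\Bigr\}\le2e^{-ct^2/d^2}.$$

**(C) Matrix Bernstein** [9, Theorem 6.1.1]. Let an $n\times m$ matrix $A$ have independent centered entries bounded by $t$, whose variances sum to at most $v$ along every row and column. Then $\mathbb E\|A\|_{\rm op}\le C(\sqrt{v\log n}+t\log n)$.

**Lemma 8.1.** *For each $\kappa\in(0,1/10)$ there is $\kappa'>0$ such that the following hold with probability $1-e^{-c(\kappa)n}$. Here a set is small if it has at most $\kappa'n$ elements, and a vector is sparse if its support is small. The constants $c,C$ in the list do not depend on $\kappa$.*

*(G1) $\|\bar S\|_{\rm op}\le C\sqrt n$.*

*(G2) For sparse unit $x,x'\in\mathbb R^m$ and $y\in\mathbb R^n$, we have $|y^\top Sx|\le\kappa\sqrt n$ and $|\langle Sx,Sx'\rangle-n\langle x,x'\rangle|\le\kappa n$.*

*(G3) For every $\mu$ and sparse unit $x$ with $x_\mu=0$, we have $\|(s^\mu\circ Sx)_+\|^2\le3n/4$.*

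*(G4) For every $i$, small $T$, and sparse unit $y\in\mathbb R^{n+1}$ with $y_i=0$, we have $\sum_{\mu\notin T}\bigl(s_i^\mu(\bar S^\top y)_\mu\bigr)_-^2\ge m/4$.*

*(G5) For small $T$ and all $y\in\mathbb R^{n+1}$, we have $\sum_{\mu\notin T}|(\bar S^\top y)_\mu|\ge cn\|y\|$.*

*(G6) For small $I$, $i\in I$, and all $x$ with $s_i\circ x\ge0$, we have $\|(Sx)_{I^c}\|\ge c\sqrt n\,\|x\|$.*

*Proof.* Property (G1) is the usual net bound.

For fixed vectors and sets, the quantities in (G2)–(G4) are sums of independent subgaussian or subexponential variables. In (G3) and (G4) each summand has mean $1/2$, by symmetry. The Hoeffding and Bernstein inequalities give the assertions, with room to spare, outside probability $e^{-c(\kappa)n}$.

The supports, the sets $T$, and $\kappa/C$-nets on each support contribute at most $\exp\{C\kappa'\log(1/(\kappa\kappa'))\,n\}$ choices. For small $\kappa'$ a union bound applies. Property (G1) extends the bounds from the nets to all sparse vectors.

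Multiplying the columns of $\bar S$ by independent signs makes its entries iid. For fixed $|T|\le n/10$, input (A) on the whole sphere gives

$$\|(\bar S^\top y)_{T^c}\|\ge\sqrt n\,\|y\|/10\qquad\text{for all }y,$$

outside probability $e^{-cn}$. A union bound extends this to all $|T|\le2\kappa_0n$, for an absolute $\kappa_0$. Take $\kappa'\le\kappa_0$. Deleting the $j$ largest coordinates of a vector $z$ leaves Euclidean norm at most $\|z\|_1/\sqrt j$. With $j=\lfloor\kappa_0n\rfloor$, this proves (G5).

For (G6), the matrix $(s_j^\mu s_i^\mu)_{j\notin I,\mu}$ has iid sign entries. The nonnegative part of the unit sphere has $w\le\sqrt{m/2}\le\sqrt{7n/8}$. Apply (A), and take a union bound over $i$ and $I$. □

## 9 Weights that are sparse in every row and column

Put $k=\lfloor n/\log^5n\rfloor$. Let $\mathcal F$ be the set of $n\times m$ matrices of norm one with at most $k$ nonzero entries in each row and each column.

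**Lemma 9.1.** *With probability $1-e^{-cn}$, every $F\in\mathcal F$ satisfies $\|\mathcal S(F)\|^2\ge n$.*

*Proof.* We first cover $\mathcal F$ in operator norm. Fix $F\in\mathcal F$ and $1/n\le t\le1$. Delete the entries smaller than $t/k$ in absolute value. The deleted part has absolute row and column sums at most $t$, so its operator norm is at most $t$.

Put $s=k\log n/t^2$. Keep each remaining entry independently with probability $\pi_a=\min\{1,sF_a^2\}$, and divide kept entries by $\pi_a$. The errors are centered, have variance at most $1/s$, and are bounded by $k/(st)=t/\log n$. By (C), their expected operator norm is at most $Ct$. The expected number of kept entries is at most $s$.

Some outcome therefore has at most $3s$ entries and is within $Ct$ of $F$. Its entries lie in $[-1,1]$, and we round them to multiples of $n^{-3}$. Counting the possible results gives

$$\log\mathcal N(\mathcal F,Ct)\le Ck\log^2n/t^2.$$

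For $t\le C/n$, use the volume bound $\log\mathcal N(\mathcal F,t)\le N\log(3/t)$. Together these give

$$\int_0^1\sqrt{\log\mathcal N(\mathcal F,t)}\,dt\le C\sqrt k\log^2n\le C\sqrt{n/\log n}.$$

Now $\mathbb E\|\mathcal S(F)\|^2=2(n+1)\|F\|^2$. The linear maps

$$A_F:S\mapsto\frac{FS^\top+SF^\top}{\sqrt{2(n+1)}}$$

thus have Frobenius norm one for $F\in\mathcal F$. They depend linearly on $F$, with $\|A_F\|_{\rm op}\le\sqrt{2/n}\,\|F\|_{\rm op}$. Apply (B) with $d=\sqrt{2/n}$, $\mathcal D\le C/\sqrt{\log n}$ and $t=1/4$. □

## 10 Every dual certificate is spread out

**Lemma 10.1.** *With probability $1-e^{-cn}$, every solution of (2) satisfies $\|F\|_1\ge n\|F\|/\log^6n$.*

*Proof.* Work on the events of Lemmas 8.1 and 9.1, with $\kappa$ a small absolute constant. Suppose a solution has $\|F\|=1$ and $\|F\|_1<n/\log^6n$.

Let $\Omega$ index the $k^2$ entries of largest absolute value. Then $\|F_{\Omega^c}\|\le\|F\|_1/k=o(1)$. Let $I$ and $T$ be the sets of rows and columns containing more than $k$ sites of $\Omega$. Both have size at most $k$.

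Let $F_1$ and $F_2$ be the restrictions of $F$ to $\Omega\cap(I^c\times T^c)$ and $\Omega\cap(I^c\times T)$, and put $F'=F_1+F_2$. Every row of $F'$, and every column of $F_1$, has at most $k$ nonzero entries.

**An upper bound.** The off-diagonal entries of $\mathcal S(F')$ in $I^c\times I^c$ agree with those of $-\mathcal S(F_{\Omega^c})$. Their norm is $o(\sqrt n)$ by (G1). The diagonal has norm at most $2\sqrt k$. The block $I\times I$ vanishes, and each mixed block has norm at most $\kappa\sqrt n$ by (G2). Hence

$$\|\mathcal S(F')\|^2\le3\kappa^2n.\tag{25}$$

**A lower bound.** Lemma 9.1 gives $\|\mathcal S(F_1)\|^2\ge n\|F_1\|^2$. For the other terms, put $A^{(j)}=S^\top F_j$. The columns of $A^{(2)}$ outside $T$ vanish, so

$$\tfrac12\langle\mathcal S(F_j),\mathcal S(F_2)\rangle=\langle F_jS^\top,F_2S^\top\rangle+\sum_{\mu\in T}\sum_{\mu'}A^{(j)}_{\mu\mu'}A^{(2)}_{\mu'\mu}.$$

Take $j=1$. Corresponding rows of $F_1$ and $F_2$ are sparse with disjoint supports, so the first term has absolute value at most $\kappa n$. The columns of $F_1$ are sparse, so the rows of $A^{(1)}$ indexed by $T$ have total norm at most $\kappa\sqrt n$. Also $\|A^{(2)}\|\le C\sqrt n$. Therefore

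$$|\langle\mathcal S(F_1),\mathcal S(F_2)\rangle|\le C\kappa n.$$

Take $j=2$. The first term is at least $(1-\kappa)n\|F_2\|^2$. Column $\mu$ of $F_2$, denoted $f^\mu$, satisfies $s^\mu\circ f^\mu\ge0$. For unit $x$ supported on $T\setminus\{\mu\}$, (G3) gives

$$\langle Sx,f^\mu\rangle\le\|(s^\mu\circ Sx)_+\|\,\|f^\mu\|\le\sqrt{3n/4}\,\|f^\mu\|.$$

So the off-diagonal part of $A^{(2)}$ on $T\times T$ has squared norm at most $\frac34n\|F_2\|^2$. The diagonal terms of the double sum are nonnegative. It follows that

$$\|\mathcal S(F_2)\|^2\ge2\bigl(\tfrac14-\kappa\bigr)n\|F_2\|^2.$$

**The remaining rows.** Comparing these bounds with (25) gives $\|F'\|^2\le C\kappa$. The rows outside $I$ therefore satisfy $\|F_{I^c}\|^2\le C\kappa$. The $I\times I^c$ block of $\mathcal S(F)$ vanishes, which means

$$F_IS_{I^c}^\top=-S_IF_{I^c}^\top.$$

Apply (G6) to each row on the left and (G1) on the right. This gives $\|F_I\|\le C\|F_{I^c}\|$. Thus $1=\|F\|^2\le C\kappa$, which is false for small $\kappa$. □

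# Part III. The remaining problem and earlier work

## 11 What limits the width of the window?

The local law has precision $n^{-1/2}$, up to logarithms and a fixed power of $1/\epsilon$. That power accumulates through the ridge term, the clipping and the smoothing of signs, and it determines $c_0$. We do not claim that the resulting exponent is optimal.

A dimension count suggests a much narrower transition. A generic conic problem in about $n^2/2$ variables has a window of about $n$ constraints, and one memory contributes $n$ constraints. It is therefore natural to conjecture that $M_n-\alpha_*n$ is tight. This is a heuristic and is not proved here. The power $\epsilon^4$ in Theorem 1.1(b) is also not claimed to be optimal.

## 12 Earlier work and model distinctions

The closest earlier work is [1]. It proposes a global positive dual as the route to $1.9$, and Proposition 6.1(b) constructs an approximate dual of that kind. Its positive-orthant coercivity and its exclusion of heavy coefficients are the models for (G6) and for the use of (G4) in Section 7.

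The upper bound $2$ comes from the single-neuron count of Cover [2]. Hillar, Sohl-Dickstein and Koepsell [5] report storage of at least one pattern per neuron. The replica calculation of Gardner, Gutfreund and Yekutieli [3] concerns strongly diluted networks, and [4] describes the difficulty of extending it to full connectivity. According to [1], Nardulli and Pasquariello [6] assert the unconstrained Gardner value for symmetric weights. Theorem 1.1 excludes that value for the model of Section 1.1; their derivation is not examined here.

Several methods are adapted from other settings.

- Deriving Gaussian behavior from a small Hessian is Chatterjee's second-order Poincaré method [10].
- Closing a self-improving bound by continuity is standard for random-matrix local laws [13].
- The equation in Section 4.3 is a clipped Peaceman–Rachford splitting [14].
- Relation (15) and the combination $U$ correspond to the reaction term of adaptive TAP theory and the divergence-free functions of orthogonal message passing [12].
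- The covering argument in Lemma 9.1 uses entrywise matrix sparsification [15].

Universality theorems for semirandom designs [11] use random signs that are independent of the underlying matrix. Here the same bits supply both the signs and the subspace. This dependence produces the shift $\nu$ in (16). Approximate and exact feasibility must also be distinguished in ellipsoid fitting [16], where the constraints are independent. None of those universality theorems is used above.
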